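\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}^2}{\mathrm{d}t^2}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Physical Meaning of the Flat Output of a Moment-Actuated
Euler-Bernoulli Cantilever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an undamped Euler-Bernoulli cantilever that is driven by a bending
moment at its free end, and whose mass density and compliance are arbitrary
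positive integrable functions. We ask which continuous linear measurements of
the deflection profile are flat outputs. Up to scaling there is exactly one,
and it is the mean value of the bending moment along the beam with respect to a
probability density. For the uniform beam, this gives a physical meaning to the
classical flat output. Furthermore, this measurement is Gevrey of order two
along every solution whose deflection is continuous in the mean square, and its
derivatives at a single instant determine the deflection. We obtain a
differential parametrization of the deflection that converges in the mean
square for all of these solutions. It identifies the beam with a semi-infinite
chain of masses and springs, in which the flat output is the position of the
first mass.
\end{abstract}

\section{Introduction}

Flatness-based motion planning expresses the solutions of a control system by a
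free time function and its derivatives. For the heat equation, this function is
the temperature at the insulated boundary \cite{LMR}. For Euler-Bernoulli beams
with a single input, it is instead introduced by an algebraic construction,
based on operational calculus (e.g.\ \cite{FMRR}, \cite{Rudolph}) or on a
factorization of the resolvent (e.g.\ \cite{MSK}). Kolar, Gehring and Sch\"oberl
\cite{KGS} describe the formal differential parametrizations of the uniform
cantilever with a moment input, and single out two of them. The first one
converges, but they note that no physical interpretation of its flat output is
known. The second one is based on the bending moment at the clamped end, which
a strain gauge can measure, but it diverges. This contrast suggests two
questions. Which measurements of the beam are flat outputs? And how much does
such a measurement reveal about a motion that was not planned with it?

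The closest results that we know are the following. For models of a flexible
arm with finitely many modes, De Luca and Di Giovanni \cite{DLDG} combine the
modal coordinates to an output whose transfer function has no zeros. This
output depends on the number of modes. Recently, Chatterjee, Batra and
Natarajan \cite{CBN} have parametrized a non-uniform beam with $C^4$
coefficients, a tip mass and a moving support. They use Gevrey functions of
order less than two, and obtain a dense set of states. A parametrization of all
states is available for hyperbolic systems, where it involves the flat output
on a whole time interval (e.g.\ \cite{WR}).

In this paper, we answer both questions for the configuration of \cite{KGS},
with arbitrary positive integrable mass density and compliance. Up to scaling,
exactly one continuous linear measurement of the deflection profile is flat,
and it is an average of the bending moment with a positive weight
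(Theorem~\ref{thm:sensor}). Its derivatives at one instant determine every
square integrable deflection (Theorem~\ref{thm:complete}). This leads to a
one-to-one correspondence between all solutions with a mean square continuous
deflection and an explicitly characterized class of flat outputs
(Theorem~\ref{thm:param}). Finally, we compute the weight for the uniform beam
and discuss what can be achieved with finitely many strain gauges.

\paragraph*{Notation}
A prime denotes the derivative of a function of one variable. The letters $C$
and $c$ denote positive constants that may change from line to line. Real
spaces and functionals are complexified when needed. The standard facts on
entire functions that we use can be found in \cite{Levin}.

\section{Differential Parametrizations of the Non-Uniform Beam}

Let the mass density $\mu$ and the compliance $\kappa=1/(EI)$ be integrable on
$[0,1]$ and positive almost everywhere. The deflection $w(z,t)$ and the bending
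moment $M(z,t)$ satisfy
\begin{subequations}\label{eq:beam}
\begin{gather}
\mu\,\partial_t^2w=-\partial_z^2M\,,\qquad \partial_z^2w=\kappa M\,,
\qquad 0\le z\le1\,,\ 0\le t\le T\,,\\
w(0,t)=\partial_zw(0,t)=0\,,\qquad M(1,t)=u(t)\,,\qquad\partial_zM(1,t)=0\,.
\end{gather}
\end{subequations}
The beam of \cite{KGS} has $\mu=\kappa=1$. Let $H$ be the Hilbert space with
the inner product $\ip{f}{g}=\int_0^1\mu fg\dd z$ and the norm $\|\cdot\|$. The
bending moment of a profile $f$ is $M_f=f''/\kappa$. The profiles with a
continuous shear force form the Banach space
\[
X=\{f\in W^{2,1}(0,1):\ f(0)=f'(0)=0,\ M_f\in C^1[0,1],\ M_f'(1)=0\}\,,
\qquad\|f\|_X=\|M_f\|_{C^1}\,.
\]
We write $W_0\in X$ for the equilibrium profile with $M_{W_0}=1$.

Define the bounded operator $G:H\to X$ by
$M_{Gf}(z)=\int_z^1(\zeta-z)\mu(\zeta)f(\zeta)\dd\zeta$. Two integrations by
parts give
\begin{equation}\label{eq:parts}
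\ip{f}{v}=\int_0^1M_{Gf}\,v''\dd z\qquad
\text{for }v\in W^{2,1}(0,1)\text{ with }v(0)=v'(0)=0\,.
\end{equation}
Hence, as an operator on $H$, $G$ is compact, self-adjoint, positive and
injective. The operator $A=G^{-1}$ is given by $Af=M_f''/\mu$ on its domain
$\mathcal D(A)=GH$. It has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$ and an
orthonormal basis of eigenfunctions $\varphi_n$, and we set
$b_n=\varphi_n'(1)$. With $v=W_0$, (\ref{eq:parts}) yields
\begin{equation}\label{eq:slope}
\ip{A\varphi}{W_0}=\varphi'(1)\,,\qquad\varphi\in\mathcal D(A)\,.
\end{equation}

\begin{defn}\label{def:solution}
A solution of (\ref{eq:beam}) consists of a function $w\in C([0,T];H)$ and a
distribution $u$ on $(0,T)$ such that, in the sense of distributions,
\begin{equation}\label{eq:weak}
\ddt\ip{w}{\varphi}+\ip{w}{A\varphi}=\varphi'(1)\,u
\qquad\text{for all }\varphi\in\mathcal D(A)\,.
\end{equation}
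\end{defn}

This is the usual weak form of (\ref{eq:beam}), and it includes all motions
with finite energy.

In order to construct a parametrization, we replace $-\partial_t^2$ by a
complex parameter $\lambda$. Then $Y=(w,\partial_zw,M,\partial_zM)$ satisfies
\begin{equation}\label{eq:ode}
Y_1'=Y_2\,,\qquad Y_2'=\kappa Y_3\,,\qquad Y_3'=Y_4\,,\qquad
Y_4'=\lambda\mu Y_1\,.
\end{equation}
Let $\Phi(b,a;\lambda)$, $a\le b$, be the transition matrix of (\ref{eq:ode})
from $z=a$ to $z=b$. By Picard iteration, its entries are entire functions of
$\lambda$ with nonnegative Taylor coefficients. As in \cite{Rudolph} and
\cite{CBN}, we combine two columns so that the third homogeneous boundary
condition is met:
\begin{equation}\label{eq:W}
W(z,\lambda)=\Phi_{13}(z,0;\lambda)\Phi_{44}(1,0;\lambda)
-\Phi_{14}(z,0;\lambda)\Phi_{43}(1,0;\lambda)\,.
\end{equation}
This defines an $X$-valued entire function
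$W(\lambda)=\sum_{k\ge0}W_k\lambda^k$, whose constant term is the equilibrium
profile $W_0$. Its bending moments at the two ends are denoted by
\[
D(\lambda)=M_{W(\lambda)}(1)=\sum_{k\ge0}D_k\lambda^k\,,\qquad
E(\lambda)=M_{W(\lambda)}(0)=\Phi_{44}(1,0;\lambda)=\sum_{k\ge0}E_k\lambda^k\,,
\]
where $D_0=E_0=1$ and $E_k\ge0$.

The classical asymptotic expansions for (\ref{eq:ode}) require smooth
coefficients. The following estimates replace them. We set
$\ell(a,b)=\int_a^b(\mu\kappa)^{1/4}\dd z$ and $\ell=\ell(0,1)$.

\begin{lem}\label{lem:growth}
For every $\varepsilon>0$ there are constants $C,c>0$ such that, for
$0\le a\le b\le1$ and $\Re x,\Im x\ge0$,
\begin{enumerate}
\item[(a)] the entries of $\Phi(b,a;x^4)$ are bounded by
$C\exp\bigl(\ell(a,b)\max(\Re x,\Im x)+\varepsilon|x|\bigr)$,
\item[(b)] its $2\times2$ minors are bounded by
$C\exp\bigl(\ell(a,b)(\Re x+\Im x)+\varepsilon|x|\bigr)$,
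\item[(c)] $E(x^4)\ge c\,e^{(\ell-\varepsilon)x}$ if $x$ is real.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to consider $|x|\ge1$. Let $(a_1,\dots,a_4)=(1,\kappa,1,\mu)$ and
$p=(\mu\kappa)^{1/4}$, with indices taken modulo $4$. For every $\eta>0$ there
are smooth positive functions $d_j$ on $[0,1]$ with
\[
\int_0^1\bigl|a_jd_j/d_{j+1}-p\bigr|\dd z\le\eta\,,\qquad j=1,\dots,4\,.
\]
Indeed, since $a_1a_2a_3a_4=p^4$, the measurable functions $d_1=1$,
$d_{j+1}=a_jd_j/p$ make all four integrands vanish. We replace all four
functions by $1$ wherever one of them is outside $[1/m,m]$, and then mollify
them. By dominated convergence, the error of the first step is small for large
$m$, and for fixed $m$ the error of the second step can be made arbitrarily
small.

The variables $V_j=d_jx^{1-j}Y_j$ satisfy $V'=(xpJ+xB+B_0)V$. Here
$(JV)_j=V_{j+1}$, $\int_0^1|B|\dd z\le4\eta$, and
$B_0=\operatorname{diag}(d_j'/d_j)$ is bounded and independent of $x$. The
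matrix $xJ$ is normal, and the real parts of its eigenvalues are $\pm\Re x$ and
$\pm\Im x$. The map $V\wedge\tilde V\mapsto xJV\wedge\tilde V+V\wedge xJ\tilde V$
on the exterior square is normal too, and its eigenvalues are the sums of two
different eigenvalues of $xJ$. Hence any two solutions $V,\tilde V$ satisfy
\begin{align*}
|V|'&\le\bigl(p\max(\Re x,\Im x)+|x||B|+|B_0|\bigr)|V|\,,\\
|V\wedge\tilde V|'&\le\bigl(p\,(\Re x+\Im x)+2|x||B|+2|B_0|\bigr)|V\wedge\tilde V|\,.
\end{align*}
The return to the variables $Y_j$ costs only a power of $|x|$. Thus (a) and (b)
follow from Gronwall's inequality if $8\eta<\varepsilon$.

For (c), let $Y$ be the last column of $\Phi(z,0;x^4)$. For $z>0$ its
components are positive and nondecreasing in $x$. By the inequality of the
arithmetic and geometric means,
\[
(\log Y_1Y_2Y_3Y_4)'=\frac{Y_2}{Y_1}+\kappa\frac{Y_3}{Y_2}+\frac{Y_4}{Y_3}
+x^4\mu\frac{Y_1}{Y_4}\ge4xp\,.
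\]
For fixed $\delta\in(0,1)$, the product $Y_1Y_2Y_3Y_4$ at $z=1$ is therefore at
least $c\,e^{4\ell(\delta,1)x}$. By (a), each of its first three factors is at
most $Ce^{(\ell+\delta)x}$. The last factor is $E(x^4)$, and (c) follows by
choosing $\delta$ small.
\end{proof}

In particular, $\|W(\lambda)\|_X\le C\exp(C|\lambda|^{1/4})$, and Cauchy's
estimate on the circle $|\lambda|=k^4$ gives
\begin{equation}\label{eq:Wk}
\|W_k\|_X\le(C/k^4)^k\,,\qquad k\ge1\,.
\end{equation}
Recall that $y\in C^\infty[0,T]$ is Gevrey of order $\gamma$ if
$|y^{(k)}|\le C^{k+1}(k!)^\gamma$ for all $k$. For $\gamma<2$, the series
\begin{equation}\label{eq:classical}
w(z,t)=\sum_{k\ge0}(-1)^kW_k(z)\,y^{(2k)}(t)\,,\qquad
u(t)=\sum_{k\ge0}(-1)^kD_k\,y^{(2k)}(t)
\end{equation}
converge uniformly together with all time derivatives, and define a solution.
At this point, $y$ is merely a free function. The next lemma relates
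(\ref{eq:classical}) to the modes of the beam.

\begin{lem}\label{lem:modes}
The eigenvalues $\lambda_n$ are simple, $b_n\ne0$, and $W(\lambda)\ne0$ for all
$\lambda\in\mathbb C$. Moreover,
\begin{equation}\label{eq:modes}
D(\lambda)=\prod_{n\ge1}\Bigl(1-\frac{\lambda}{\lambda_n}\Bigr)\,,\qquad
\ip{W(\lambda)}{\varphi_n}=\frac{b_nD(\lambda)}{\lambda_n-\lambda}\,,\qquad
W(\lambda_n)=-b_nD'(\lambda_n)\,\varphi_n\,.
\end{equation}
The span of the functions $W_k$ is dense in $H$ and in $X$.
\end{lem}

\begin{proof}
Suppose that an eigenfunction $\varphi$ has $\varphi'(1)=0$. Its Cauchy data at
$z=1$ cannot all vanish, so we may assume $\varphi(1)=1$. Then
\[
\varphi(z)=1+\int_z^1(\zeta-z)\kappa M_\varphi\dd\zeta\,,\qquad
M_\varphi(z)=\lambda_n\int_z^1(\zeta-z)\mu\varphi\dd\zeta\,.
\]
Picard iteration gives $\varphi\ge1$, which contradicts $\varphi(0)=0$. Thus
$b_n\ne0$, and no eigenspace has dimension greater than one.

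If $W(\lambda)=0$, then $\Phi_{43}(1,0;\lambda)=E(\lambda)=0$. Hence some
nontrivial combination of the last two columns of $\Phi(z,0;\lambda)$ has
$Y_3(1)=Y_4(1)=0$, and $\lambda$ is an eigenvalue. But then $\lambda>0$ and
$E(\lambda)\ge1$, a contradiction.

A comparison of the bending moments shows that
$W(\lambda)=D(\lambda)W_0+\lambda GW(\lambda)$. Consequently, every zero of $D$
is an eigenvalue, with the eigenfunction $W(\lambda)$. Taking the inner product
with $\varphi_n$ and using (\ref{eq:slope}), we get
$(\lambda_n-\lambda)\ip{W(\lambda)}{\varphi_n}=b_nD(\lambda)$. This implies
$D(\lambda_n)=0$ and the last two formulas of (\ref{eq:modes}). In particular,
the zeros of $D$ are simple. Since $D$ has order at most $1/4$, the first
formula is Hadamard's factorization.

A function that is orthogonal to all $W_k$ is orthogonal to all $W(\lambda_n)$,
and hence zero. This proves the density in $H$. It follows that the functions
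$M_{W_{k+1}}''=\mu W_k$ span a dense subspace of $L^1(0,1)$. Together with
$M_{W_k}'(1)=0$ and $M_{W_0}=1$, two integrations give the density in $X$.
\end{proof}

\section{Derivation of the Flat Sensor}

Following \cite{KGS}, a formal differential parametrization (with even
derivatives) is a pair of series
\begin{equation}\label{eq:formal}
w=\sum_{k\ge0}\alpha_{2k}\,y^{(2k)}\,,\qquad u=\sum_{k\ge0}\beta_{2k}\,y^{(2k)}
\end{equation}
that satisfies (\ref{eq:beam}) term by term. This means that
$\alpha_{2k}=\beta_{2k}W_0-G\alpha_{2k-2}$, with $\alpha_{-2}=0$. Thus the
$\beta_{2k}$ determine the $\alpha_{2k}$. Since $D(0)=1$, the formal
parametrizations are therefore given by
$\sum_k\alpha_{2k}(-\lambda)^k=\theta(\lambda)W(\lambda)$, where $\theta$ is an
arbitrary formal power series.

By a \emph{sensor} we mean a continuous linear functional $L$ on $X$ with the
static gain $LW_0=1$. After scaling, this covers point values and weighted
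integrals of the deflection, the slope, the bending moment and the shear force,
as well as their linear combinations, as long as the static gain is not zero.
The identity $y=Lw$ holds formally in (\ref{eq:formal}) if and only if
$\theta(\lambda)\,LW(\lambda)=1$, which is impossible for zero static gain.
Hence every sensor is the parametrizing output of exactly one formal
parametrization, namely
\begin{equation}\label{eq:symbol}
\sum_{k\ge0}\alpha_{2k}(-\lambda)^k=\frac{W(\lambda)}{\Psi(\lambda)}\,,\qquad
\Psi(\lambda)=LW(\lambda)\,.
\end{equation}

\begin{defn}
A sensor is flat if there is a $\gamma>1$ such that its series
$\sum_k\alpha_{2k}y^{(2k)}$ converges in $C([0,T];H)$ for all $y$ of Gevrey
order $\gamma$.
\end{defn}

If a sensor $\ip{\cdot}{\psi}$ has $\Psi=1$, then by (\ref{eq:modes}) its weight
must be
\begin{equation}\label{eq:psi}
\psi=\sum_{n\ge1}\psi_n\varphi_n\,,\qquad\psi_n=-\frac1{b_nD'(\lambda_n)}\,,
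\qquad\text{so that}\quad\psi_nW(\lambda_n)=\varphi_n\,.
\end{equation}
We take (\ref{eq:psi}) as the definition of $\psi$. To see that the series
converges, we evaluate the bending moment of the last identity at $z=0$. This
gives $\psi_nE(\lambda_n)=\lambda_n\ip{z}{\varphi_n}$, and hence
\begin{equation}\label{eq:parseval}
\sum_{n\ge1}\Bigl(\psi_n\frac{E(\lambda_n)}{\lambda_n}\Bigr)^2
=\int_0^1z^2\mu\dd z<\infty\,.
\end{equation}
By Lemma~\ref{lem:growth}(c), $\psi$ belongs to the domain of every power of
$A$, and
\begin{equation}\label{eq:gevrey}
\|A^k\psi\|\le C\sup_{\lambda>0}\frac{\lambda^{k+1}}{E(\lambda)}
\le C^{k+1}(4k)!\,.
\end{equation}
The sign of $\psi$ is not apparent from (\ref{eq:psi}). We determine it by
counting sign changes, in the manner of Gantmacher and Krein \cite{GK}, for
finite-mode outputs of the type used in \cite{DLDG}.

\begin{lem}\label{lem:psi}
The function $\psi$ is nonnegative and nondecreasing. It satisfies
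$\ip{W(\lambda)}{\psi}=1$ for all $\lambda$, and $(A^k\psi)'(1)=0$ for all
$k\ge0$.
\end{lem}

\begin{proof}
For $N\ge2$ let $\Pi_N(\lambda)=\prod_{n\le N}(1-\lambda/\lambda_n)$ and
\[
\psi^N=\sum_{n\le N}\psi^N_n\varphi_n\,,\qquad
\psi_n^N=-\frac1{b_n\Pi_N'(\lambda_n)}
=\psi_n\prod_{j>N}\Bigl(1-\frac{\lambda_n}{\lambda_j}\Bigr)\,.
\]
The last product lies in $(0,1)$ and tends to $1$ as $N\to\infty$. Thus
$A^k\psi^N\to A^k\psi$ in $H$ for every $k$, and by applying $G$ also in $X$.
The partial fraction expansion of $1/\Pi_N$ reads
\[
\frac1{\Pi_N(\lambda)}=\sum_{n\le N}\frac{b_n\psi^N_n}{\lambda_n-\lambda}\,.
\]
Using (\ref{eq:modes}), and the fact that the left-hand side is
$O(\lambda^{-N})$ at infinity, we obtain
\begin{equation}\label{eq:psiN}
\ip{W(\lambda)}{\psi^N}=\frac{D(\lambda)}{\Pi_N(\lambda)}\,,\qquad
(A^k\psi^N)'(1)=\sum_{n\le N}b_n\psi_n^N\lambda_n^k=0\,,\quad0\le k\le N-2\,.
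\end{equation}
The limit $N\to\infty$ gives the two identities of the lemma.

Let $S(f)$ be the number of strict sign changes of a piecewise continuous
function $f$ in $(0,1)$. It is lower semicontinuous under pointwise
convergence. Suppose that $F$ is absolutely continuous with $F'=af$, where
$a>0$ almost everywhere. Between two points at which $F$ takes different
values, $f$ takes the sign of the increment of $F$. Hence $S(F)\le S(f)$ if $F$
vanishes at one end of $[0,1]$, and $S(F)\le S(f)-1$ if $F\not\equiv0$ vanishes
at both ends. Since $G$ consists of four such integrations,
\begin{equation}\label{eq:rolle}
S(Gf)\le S((Gf)')\le S(f)\,,\qquad\text{and}\quad
S((Gf)')\le S(f)-1\ \text{ if }Gf\ne0,\ (Gf)'(1)=0\,.
\end{equation}

Next, every $v\in\operatorname{span}(\varphi_1,\dots,\varphi_N)$ has
$S(v)\le N-1$. This is classical \cite{GK}, but we include a proof that covers
integrable coefficients. The $\varphi_n$ are continuous and linearly
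independent, so there are short disjoint intervals $I_1,\dots,I_N$ with
$\det(\int_{I_i}\mu\varphi_n\dd z)_{i,n\le N}\ne0$. For $j\ge1$, let $f_j$ be
the linear combination of their indicator functions with
$\ip{f_j}{\varphi_n}=\lambda_n^j\ip{v}{\varphi_n}$ for $n\le N$. Then
$\|f_j\|\le C\lambda_N^j$, and therefore
$\|G^jf_j-v\|_X\le C(\lambda_N/\lambda_{N+1})^j\to0$. Since
$S(G^jf_j)\le S(f_j)\le N-1$, the claim follows.

In particular, $S(A^{N-1}\psi^N)\le N-1$. By (\ref{eq:psiN}), the second part
of (\ref{eq:rolle}) applies in each of the $N-1$ steps that lead from
$A^{N-1}\psi^N$ to $\psi^N$. Hence $S((\psi^N)')=0$, and $\psi^N$ is monotone.
Because $\psi^N(0)=0$, $W_0\ge0$ and $\ip{W_0}{\psi^N}=1$, it is nonnegative
and nondecreasing. Both properties pass to the limit.
\end{proof}

We can now answer the first question. Let
\[
\rho(z)=M_{G\psi}(z)=\int_z^1(\zeta-z)\mu(\zeta)\psi(\zeta)\dd\zeta\,.
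\]

\begin{thm}\label{thm:sensor}
Let $\mu,\kappa\in L^1(0,1)$ be positive almost everywhere. Then the beam
(\ref{eq:beam}) has exactly one flat sensor, namely
\begin{equation}\label{eq:mean}
y(t)=\int_0^1\mu(z)\psi(z)\,w(z,t)\dd z=\int_0^1\kappa(z)\rho(z)\,M(z,t)\dd z\,,
\end{equation}
and its parametrization is (\ref{eq:classical}). The function $\rho$ is convex,
decreasing and positive on $[0,1)$, and $\kappa\rho$ is a probability density.
For every other sensor, the terms $\alpha_{2k}y^{(2k)}$ are unbounded in
$C([0,T];H)$ for every nonconstant $y\in C^\infty[0,T]$ with $y^{(j)}(0)=0$ for
all $j\ge1$.
\end{thm}

\begin{proof}
The two integrals in (\ref{eq:mean}) agree by (\ref{eq:parts}). For $w=W_0$
this gives $\int_0^1\kappa\rho\dd z=1$. The other properties of $\rho$ hold
because $\psi$ is nonnegative, nondecreasing and not zero. By
Lemma~\ref{lem:psi}, the sensor (\ref{eq:mean}) has $\Psi=1$. Thus its
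parametrization is (\ref{eq:classical}), and it is flat.

Let $L$ be another sensor. Then $\Psi\not\equiv1$, since the $W_k$ span a dense
subspace of $X$. As $\Psi(0)=1$ and $\Psi$ has order at most $1/4$, it has a
zero. By Lemma~\ref{lem:modes}, this zero is a pole of (\ref{eq:symbol}). Hence
there is an $R>0$ with $\|\alpha_{2k}\|\ge R^{-k}$ for infinitely many $k$. If
the terms $\alpha_{2k}y^{(2k)}$ were bounded, then $|y^{(2k)}|\le CR^k$ on
$[0,T]$ for these $k$. Taylor's formula would give
$|y(t)-y(0)|\le CR^kT^{2k}/(2k)!\to0$, so $y$ would be constant. Finally, every
Gevrey class of order $\gamma>1$ contains nonconstant functions all of whose
derivatives vanish at $t=0$. Thus $L$ is not flat.
\end{proof}

In particular, whenever the bending moment is continuous in $z$, the flat
output satisfies
\[
\min_zM(z,t)\le y(t)\le\max_zM(z,t)\,.
\]

\section{A Parametrization of All Solutions}

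The formula $y=\ip{w}{\psi}$ assigns a flat output to every solution, whether
or not the solution is of the form (\ref{eq:classical}). By
Lemma~\ref{lem:psi}, the input drops out of (\ref{eq:weak}) for
$\varphi=A^k\psi$. Hence $y$ is smooth however irregular $u$ may be, and
\begin{equation}\label{eq:jet}
y^{(2k)}(t)=(-1)^k\ip{w(\cdot,t)}{A^k\psi}\,,\qquad k\ge0\,.
\end{equation}
The second question is whether these numbers determine $w(\cdot,t)$.
Equivalently, we ask whether the polynomials are dense in the $L^2$ space of the
measure $\sum_n\psi_n^2\delta_{\lambda_n}$. Such questions are classically
treated with entire functions (see e.g.\ \cite{BS}). Here, the argument rests
on the fact that the same constant $\ell$ governs the upper and the lower
bounds of Lemma~\ref{lem:growth}.

\begin{thm}\label{thm:complete}
Let $\mu,\kappa\in L^1(0,1)$ be positive almost everywhere. If $f\in H$
satisfies $\ip{f}{A^k\psi}=0$ for all $k\ge0$, then $f=0$.
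\end{thm}

\begin{proof}
Fix $a\in(0,1)$ and $\varepsilon>0$ with $5\varepsilon<\ell(a,1)$. We show that
$f=0$ on $[0,a]$. Let $f_n=\ip{f}{\varphi_n}$ and
\[
g(\lambda)=\sum_{n\ge1}\frac{f_n\psi_n}{\lambda_n-\lambda}\,.
\]

First, we estimate $g$. Since $(\lambda_n^k-\lambda^k)/(\lambda_n-\lambda)$ is
a polynomial in $\lambda_n$, the assumption implies
\[
\lambda^kg(\lambda)=\sum_{n\ge1}\frac{f_n\psi_n\lambda_n^k}{\lambda_n-\lambda}\,,
\qquad k\ge0\,.
\]
Let $\lambda=x^4$ with $x$ in the quadrant $Q=\{\Re x\ge1,\ \Im x\ge1\}$. Then
$|\lambda_n-\lambda|=\prod_{j=0}^3|x-i^j\lambda_n^{1/4}|\ge1$, and thus
$|\lambda|^k|g(\lambda)|\le\sum_n|f_n\psi_n|\lambda_n^k$. We multiply this by
$E_{k+1}\ge0$ and sum over $k$. By (\ref{eq:parseval}) and the Cauchy-Schwarz
inequality,
\[
\frac{E(|\lambda|)-1}{|\lambda|}\,|g(\lambda)|
\le\sum_{n\ge1}|f_n\psi_n|\frac{E(\lambda_n)}{\lambda_n}<\infty\,.
\]
Lemma~\ref{lem:growth}(c), with $\varepsilon/2$ in place of $\varepsilon$, now
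gives $|g(x^4)|\le Ce^{-(\ell-\varepsilon)|x|}$ in $Q$. On the boundary of $Q$
we have $\Re((1-i)x)=\Re x+\Im x\le|x|+1$. Hence the function
$g(x^4)\,e^{(\ell-\varepsilon)(1-i)x}$ is bounded on this boundary. It is
holomorphic and of exponential type in $Q$, so by the Phragm\'en-Lindel\"of
principle it is bounded in $Q$. For $x=(1+i)r$ we get
\begin{equation}\label{eq:gdecay}
|g(-4r^4)|\le Ce^{-(2\ell-2\varepsilon)r}\,,\qquad r\ge1\,.
\end{equation}

Second, we estimate $W$ on the same ray. Inserting
$\Phi(1,0)=\Phi(1,z)\Phi(z,0)$ into (\ref{eq:W}) yields
\[
W(z,\lambda)=\sum_{j=1}^4\Phi_{4j}(1,z)
\bigl(\Phi_{13}(z,0)\Phi_{j4}(z,0)-\Phi_{14}(z,0)\Phi_{j3}(z,0)\bigr)\,.
\]
The brackets are $2\times2$ minors. Lemma~\ref{lem:growth}(a) and (b) give, for
$0\le z\le a$,
\begin{equation}\label{eq:Wgrowth}
|W(z,-4r^4)|\le Ce^{(\ell(z,1)+2\ell(0,z)+3\varepsilon)r}
\le Ce^{(2\ell-\ell(a,1)+3\varepsilon)r}\,.
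\end{equation}

Finally, let $h$ be equal to $f$ on $[0,a]$ and zero elsewhere, let
$h_n=\ip{h}{\varphi_n}$, and set
\begin{equation}\label{eq:F}
F(\lambda)=\sum_{n\ge1}\frac{f_nh_n}{\lambda_n-\lambda}
-g(\lambda)\ip{W(\lambda)}{h}\,.
\end{equation}
By (\ref{eq:psi}) we have $\psi_n\ip{W(\lambda_n)}{h}=h_n$. Hence all poles
cancel, and $F$ is entire. The maximum principle gives
$|D(\lambda)/(\lambda_n-\lambda)|\le\max_{|\zeta-\lambda|=2}|D(\zeta)|$ for all
$n$ and $\lambda$. Thus $DF$ has order at most $1/4$, and so has the entire
quotient $F=(DF)/D$. By (\ref{eq:gdecay}) and (\ref{eq:Wgrowth}), the second
term of (\ref{eq:F}) is $O(e^{-(\ell(a,1)-5\varepsilon)r})$ at $\lambda=-4r^4$.
Hence $F(\lambda)\to0$ as $\lambda\to-\infty$. An entire function of order less
than $1/2$ that is bounded on a ray is constant, so $F\equiv0$. We now multiply
(\ref{eq:F}) by $-\lambda=4r^4$ and let $r\to\infty$. The result is
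$0=\sum_nf_nh_n=\int_0^a\mu f^2\dd z$.
\end{proof}

As a first consequence, the flat sensor has to cover the whole beam.

\begin{cor}\label{cor:local}
The weight $\psi$ is strictly increasing. A sensor that vanishes on all profiles
supported in some nonempty open interval is not flat. In particular, no finite
combination of point values of the deflection, the slope, the bending moment
and the shear force is flat.
\end{cor}

\begin{proof}
If $\psi$ were constant on an interval $I$, then $A^k\psi$ would vanish there
for $k\ge1$. Any $f\ne0$ that is supported in $I$ and has $\int\mu f\dd z=0$
would contradict Theorem~\ref{thm:complete}.

Now let $I\subset(0,1)$ be an open interval. Every $M\in C_c^\infty(I)$ with
$\int\kappa M\dd z=\int z\kappa M\dd z=0$ is the bending moment of a profile
supported in $I$. If (\ref{eq:mean}) vanished on all of these profiles, then
$\rho$ would be affine on $I$. This contradicts $\rho''=\mu\psi>0$.
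\end{proof}

In order to invert (\ref{eq:jet}), we orthogonalize the functions $A^k\psi$.
Let $P_k$, $k\ge0$, be the orthogonal polynomials of the measure
$\sum_n\psi_n^2\delta_{\lambda_n}$. Their zeros are positive, so we can
normalize them by $P_k(0)=1$. We set
\[
e_k=P_k(A)\psi\,,\qquad m_k=\|e_k\|^{-2}\,,\qquad
c_k=-m_km_{k+1}\ip{Ae_k}{e_{k+1}}\,,\qquad c_{-1}=0\,.
\]
Expanding $\lambda P_k$ in the $P_j$, and determining the coefficient of $P_k$
from the value at $\lambda=0$, gives the three-term recurrence
\begin{equation}\label{eq:rec}
m_k\lambda P_k=c_k(P_k-P_{k+1})+c_{k-1}(P_k-P_{k-1})\,.
\end{equation}
The leading coefficient of $P_k$ has the sign $(-1)^k$, and hence $c_k>0$ for
$k\ge0$.\footnote{For a finite Jacobi matrix, passing from the spectral weights
$b_n^2$ to the weights $(b_nD'(\lambda_n))^{-2}$ amounts to reading the matrix
from its other end, see \cite{dBG}. Theorem~\ref{thm:complete} shows that such
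an end also exists for the beam.}

\begin{thm}\label{thm:param}
Let $\mu,\kappa\in L^1(0,1)$ be positive almost everywhere. The map
$(w,u)\mapsto y=\ip{w}{\psi}$ is a bijection from the solutions in the sense of
Definition~\ref{def:solution} onto the set of all $y\in C^\infty[0,T]$ for which
\begin{equation}\label{eq:class}
\sum_{k\ge0}m_kq_k(t)^2\,,\qquad q_k=P_k\bigl(-\ddt\bigr)y\,,
\end{equation}
converges uniformly on $[0,T]$. All these functions $y$ are Gevrey of order
two. The sum (\ref{eq:class}) equals $\|w(\cdot,t)\|^2$, and the inverse map is
\begin{equation}\label{eq:new}
w(z,t)=\sum_{k\ge0}m_ke_k(z)\,q_k(t)\,,\qquad
u=\frac1{b_1}\bigl(\ddt+\lambda_1\bigr)\ip{w}{\varphi_1}\,,
\end{equation}
where the series converges in $C([0,T];H)$. The coordinates $q_k$ obey the
equations
\begin{equation}\label{eq:chain}
m_kq_k''=c_k(q_{k+1}-q_k)-c_{k-1}(q_k-q_{k-1})\,,\qquad k\ge0\,,\qquad q_0=y
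\end{equation}
of a chain of masses and springs with the finite total mass
$\sum_km_k=\|W_0\|^2$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:complete}, the $e_k$ form an orthogonal basis of $H$. For a
solution, (\ref{eq:jet}) gives $q_k=\ip{w}{e_k}$. Thus the series in
(\ref{eq:new}) is the orthogonal expansion of $w(\cdot,t)$, and
(\ref{eq:class}) is its squared norm. Both converge uniformly in $t$, since the
range of $w$ is compact in $H$. The formula for $u$ is (\ref{eq:weak}) with
$\varphi=\varphi_1$. In particular, the map is injective. By (\ref{eq:jet}),
(\ref{eq:gevrey}) and $(4k)!\le16^k((2k)!)^2$, the even derivatives of $y$ obey
the Gevrey estimate of order two. The odd ones are then covered by the
inequality $\max|v'|\le C(\max|v|+\max|v''|)$ on $[0,T]$.

Equation (\ref{eq:chain}) follows from (\ref{eq:rec}). By (\ref{eq:slope}) and
Lemma~\ref{lem:psi}, every polynomial $P$ satisfies
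\begin{equation}\label{eq:P0}
\ip{P(A)\psi}{W_0}=P(0)\,.
\end{equation}
Hence $W_0=\sum_km_ke_k$, which gives the total mass.

Conversely, let (\ref{eq:class}) converge uniformly, and define $w$ and $u$ by
(\ref{eq:new}). Then $w\in C([0,T];H)$ and $\ip{w}{e_k}=q_k$, so (\ref{eq:jet})
holds. Therefore (\ref{eq:weak}) holds for all $\varphi$ in the span of the
$A^k\psi$. Now let $\varphi\in\mathcal D(A)$ with $\varphi'(1)=0$. By
Theorem~\ref{thm:complete}, there are polynomials $p_j$ with
$p_j(A)\psi\to A\varphi$ in $H$. From (\ref{eq:P0}) and (\ref{eq:slope}) we get
$p_j(0)\to0$. With $\tilde p_j(\lambda)=(p_j(\lambda)-p_j(0))/\lambda$, the
functions $v_j=\tilde p_j(A)\psi$ thus satisfy $Av_j\to A\varphi$ and
$v_j\to\varphi$ in $H$. Hence (\ref{eq:weak}) holds for $\varphi$. It also
holds for $\varphi_1$, by the definition of $u$. Since $b_1\ne0$, it holds on
all of $\mathcal D(A)$ by linearity.
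\end{proof}

\begin{rem}
If $w\in C^1([0,T];H)$, then also $\partial_tw=\sum_km_ke_kq_k'$. As for a
lumped-parameter flat system, the derivatives of $y$ at one instant thus
determine the whole state. This fails for the fully actuated uniform beam,
whose flat output consists of the bending moment and the shear force at $z=0$.
For zero inputs and initial data in $C_c^\infty(0,1)$, all derivatives of that
output vanish at $t=0$.
\end{rem}

\section{Two Applications}

We first evaluate the flat sensor for the beam of \cite{KGS}. Subsequently, we
use the positivity of its weight to approximate it by point measurements.

\subsection{The Classical Flat Output of the Uniform Beam}

For $\mu=\kappa=1$ and $\lambda=x^4$, the function (\ref{eq:W}) is
\[
W(z,x^4)=\frac{(\cosh x+\cos x)(\cosh xz-\cos xz)
-(\sinh x-\sin x)(\sinh xz-\sin xz)}{4x^2}\,,
\]
and $D=\frac12(1+\cosh x\cos x)$, $E=\frac12(\cosh x+\cos x)$. The input in
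(\ref{eq:classical}) is therefore
\[
u=y+\frac12\sum_{k\ge1}\frac{4^k}{(4k)!}\,y^{(2k)}\,.
\]
A comparison with \cite[Section~4.1]{KGS} shows that the flat output used there
is $y/4$.

For an eigenfunction $\varphi$, the expression
$(\varphi'')^2-2\varphi'\varphi'''+\lambda_n\varphi^2$ does not depend on $z$.
Integrating it over $[0,1]$ gives $\varphi''(0)^2=4\lambda_n\|\varphi\|^2$.
With $\varphi=W(\lambda_n)$ and (\ref{eq:psi}), we obtain
$\psi_n^2=4\lambda_n/E(\lambda_n)^2$. Let $x_n=\lambda_n^{1/4}$ be the positive
roots of $\cosh x\cos x=-1$. Then $\rho=\sum_n\psi_n\varphi_n''/\lambda_n$
becomes
\[
\rho(z)=\sum_{n\ge1}\frac{8}{\cosh x_n+\cos x_n}\,
\frac{\varphi_n''(z)}{\varphi_n''(0)}\,.
\]
The first three coefficients are approximately $2.63$, $0.146$ and $0.0062$.
Hence the classical flat output is one quarter of the mean bending moment
$\int_0^1\rho\,\partial_z^2w\dd z$. In the idealized model of shaped
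piezoelectric sensors \cite{LeeMoon}, it is measured by a single film whose
width is proportional to $\rho(z)$. Since $\rho\ge0$, the polarization of the
film never has to be reversed.

\begin{rem}
The series (\ref{eq:new}) cannot be replaced by (\ref{eq:classical}) in
Theorem~\ref{thm:param}. For the uniform beam, $W_k$ is a polynomial of degree
at most $4k+3$ with $|W_k''(1)|=4^k/(2\,(4k)!)$ for $k\ge1$. The inequalities
of Markov and Nikolskii give $\|W_k\|\ge ck^{-5}4^k/(4k)!$. For complex $z$
with $|z|\le1/4$ we have $|W(z,x^4)|\le Ce^{5|x|/4}$, and thus
$|W_k(z)|\le Ck(5/4)^{4k}/(4k)!$. Since $(5/4)^4<4$, the convergence of
(\ref{eq:classical}) in $H$ at some time $t$ implies its uniform convergence in
this disc. So (\ref{eq:classical}) only represents profiles that are analytic
near the clamped end.
\end{rem}

\subsection{Formal Parametrizations by Finitely Many Strain Gauges}

The divergent parametrization of \cite[Section~4.2]{KGS} belongs to the sensor
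$Lf=M_f(0)$, for which $\Psi=E$. For the uniform beam, the zero of $E$ that is
closest to the origin is $-\pi^4/4\approx-24.35$. This explains the ratio of
about $1/24$ between consecutive coefficients that was observed there
numerically. By Corollary~\ref{cor:local}, no finite number of gauges removes
the divergence. However, they can make the coefficients decay at an arbitrarily
fast geometric rate.

\begin{cor}
Let $\mu,\kappa\in L^1(0,1)$ be positive almost everywhere. There is a constant
$c>0$ with the following property. For every $N\ge2$ there are points
$z_1,\dots,z_N\in[0,1]$ and weights $\omega_i\ge0$ with $\sum_i\omega_i=1$ such
that the sensor $Lf=\sum_i\omega_iM_f(z_i)$ has
\[
\alpha_{2k}=(-1)^kW_k\quad\text{for }k<N\,,\qquad
\sup_{k\ge0}\,(cN^4)^k\|\alpha_{2k}\|_X<\infty\,.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:sensor}, the continuous curve
$z\mapsto(M_{W_1}(z),\dots,M_{W_{N-1}}(z))$ has mean zero with respect to the
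probability density $\kappa\rho$. By Carath\'eodory's theorem, the origin of
$\mathbb R^{N-1}$ is a convex combination of $N$ points of this curve. The
corresponding sensor has $\Psi(\lambda)=1+O(\lambda^N)$. With the constant $C$
of (\ref{eq:Wk}),
\[
|\Psi(\lambda)-1|\le\sum_{k\ge N}\bigl(C|\lambda|/N^4\bigr)^k\le\tfrac12
\qquad\text{for }|\lambda|\le N^4/(3C)\,.
\]
Both claims now follow from (\ref{eq:symbol}) and Cauchy's estimate, with
$c=1/(3C)$.
\end{proof}

\end{document}
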